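# ASYMPTOTIC OPTIMALITY IN RIDGE REGRESSION WITH UNKNOWN ERROR COVARIANCE: A NECESSARY AND SUFFICIENT CONDITION, WITH APPLICATION TO SPLINE SMOOTHING

Claude

*Autonomous unpublished manuscript*

We determine when the ridge parameter can be selected in an asymptotically optimal way if the covariance matrix of the normal errors is unknown. The design is arbitrary. The covariance is only known to lie in a given convex cone of matrices with bounded condition numbers. For each diverging order of magnitude of the minimal risk, we give a necessary and sufficient condition for some selector to be asymptotically optimal at that order, and we show that a quadratic criterion then succeeds. For independent, clustered or short-range dependent errors with unknown unequal variances, the condition says that the sum of the cubed leverages is negligible. For a common unknown variance it follows from consistency, so the eigenvalue condition used for GCV can be dispensed with. We also treat equispaced smoothing splines with a nonpolynomial regression function and stationary errors whose unknown spectral density is regularly varying. One criterion comes within a factor $1+\varepsilon$ of the minimal loss for all memory exponents in $[0,1-\varepsilon]$, but no selector is exactly optimal for all such spectra.

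*Key words and phrases.* $C_L$, correlated errors, generalized cross-validation, heteroscedasticity, leverage, long memory, ridge regression, smoothing splines.

## 1. Introduction

Let $y=\mu+e$ be a vector of $n$ observations, where $\mu\in\mathbb R^n$ is arbitrary and $e\sim N(0,\Sigma)$. For a design matrix $X$, the ridge estimate of $\mu$ is $M(h)y$ with $M(h)=X(X'X+hI)^{-1}X'$. Let $XX'$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $u_i$. Then $M(h)$ has eigenvalues $m_i(h)=\lambda_i/(\lambda_i+h)$. We let $h$ range over $[0,\infty]$, with the endpoints understood as limits. To cover splines, a bounded number of the $\lambda_i$ may be infinite, with $m_i\equiv1$. Everything may depend on $n$, and sequences may be indexed by any infinite set of values of $n$.

Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Frobenius norms. Put $A(h)=I-M(h)$ and $v(h)=\operatorname{tr}M(h)^2$. The loss is $L(h)=|M(h)y-\mu|^2$, and the risk is

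$$R(h)=B(h)+V(h),\qquad B(h)=|A(h)\mu|^2,\qquad V(h)=\operatorname{tr}M(h)^2\Sigma .$$

Let $h^*$ minimize $R$, and put $R^*=R(h^*)$. A selector $\hat h$, possibly randomized, is *asymptotically optimal* (a.o.) if

$$L(\hat h)\big/\inf_hL(h)\to1\quad\text{in probability.}\tag{1.1}$$

We call $\ell_n=R^*/\|\Sigma\|$ the *level* of $(\mu,\Sigma)$, and we assume

$$\ell_n\to\infty.\tag{A.1}$$

For $\Sigma=\sigma^2I$ with $\sigma$ known, Li (1986) proved that Mallows' (1973) $C_L$ is a.o. under (A.1), whatever the design. For GCV (Craven and Wahba, 1979), which does not use $\sigma$, he also needed $\ell_n=o(n)$ and widely spread eigenvalues, and he gave an example in which GCV fails. This leaves open whether such a failure is the fault of the criterion or the price of not knowing the noise. The question is more pressing when the variances are unequal or the errors are correlated, since noise can then imitate signal.

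By a *noise model* we mean a sequence of nonempty sets $\mathcal C_n$ of positive definite matrices, closed under sums and positive multiples, whose condition numbers are at most a constant $K$. Let $r_n\to\infty$. A selector is *a.o. at level $r_n$* if (1.1) holds for every sequence $(\mu,\Sigma)$ with $\Sigma\in\mathcal C_n$ and $\ell_n\asymp r_n$. We shall show that such a selector exists if and only if the following holds.

**(C)** *We have $\operatorname{tr}M(h)(\Sigma-\Sigma')=o(r_n)$ whenever $v(h)=O(r_n)$, the matrices $\Sigma,\Sigma'\in\mathcal C_n$ have bounded norms, and*

$$\Sigma-\Sigma'=S+U\quad\text{with }S,U\text{ symmetric},\quad\|S\|_1=O(r_n),\quad\|U\|_2=O(1).$$

The part $S$ can be imitated by a random mean of squared length $O(r_n)$, and the part $U$ is too small to be detected with certainty. Condition (C) says that no such change in the noise moves Mallows' penalty appreciably. When it holds, an a.o. selector is obtained by minimizing quadratic forms in $y$. This selector uses $r_n$. Under a logarithmic strengthening of (C), one selector serves a whole range of levels (Theorem 1).

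In the usual models (C) becomes a condition on the leverages. For independent errors with unknown variances it is equivalent to

$$\sum_iM_{ii}(h)^3=o(r_n)\quad\text{whenever }v(h)=O(r_n).\tag{1.2}$$

Allowing serial correlation with a given summable envelope does not change this condition (Theorem 3). For independent clusters, the $M_{ii}$ are replaced by the eigenvalues of the diagonal blocks of $M(h)$. For a common variance they are replaced by their average, and the condition then follows from $r_n=o(n)$. Li's argument for GCV needs the sum of the *squares* of these averaged leverages to be negligible; see his (3.1). For independent or clustered errors we give an explicit criterion which uses $K$ but not $r_n$. It is a.o. at every level $r_n=o(n)$ at which any selector is (Theorem 2).

As an application we consider spline smoothing with equispaced design and a nonpolynomial regression function. Li's corollary for independent errors extends to nonstationary short-range dependent errors. Long memory is not covered by Theorem 1, because the condition numbers are unbounded, but quadratic criteria still apply. One such criterion comes within $1+\varepsilon$ of the minimal loss for every spectral density that is regularly varying at zero with index in $[\varepsilon-1,0]$ and bounded away from the origin. In contrast, a selector that is exactly a.o. for all continuous positive spectral densities has unbounded inefficiency for some slowly varying one (Theorem 4).

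For known $\sigma$, Li's theorem was sharpened by Kneip (1994) and, with aggregation, by Bellec and Yang (2020). Oracle inequalities with a common unknown variance are due to Arlot and Bach (2009), Golubev (2011) and Baraud, Giraud and Huet (2014). Andrews (1991), following Li (1987), proved that cross-validation is a.o. under heteroscedasticity when the leverages are suitably balanced. The failure of the usual selectors under correlation, and various remedies, are discussed by Altman (1990), Hart (1991), Hall, Lahiri and Polzehl (1995) and Opsomer, Wang and Yang (2001). For splines, see Gu and Ma (2005) and Krivobokova, Serra, Rosales and Klockmann (2022). Tachella, Davies and Jacques (2025) avoid knowledge of the covariance by constraining the estimator. These works analyze particular procedures. We know of no earlier characterization of the designs and noise models for which (1.1) is attainable.

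Our sufficiency proof estimates $\operatorname{tr}M(h)\Sigma$ by a quadratic form, in the tradition of Rao (1970). The form is found by duality with a modulus of continuity, as in Donoho and Nussbaum (1990) and Donoho and Liu (1991). Necessity requires more, because a selector need not estimate the penalty at all. We move the mean along a segment and show that, somewhere on it, two indistinguishable models have no nearly optimal $h$ in common.

## 2. Quadratic criteria

If $x\sim N(a,\Gamma)$ and $Q$ is symmetric, then

$$\operatorname{Var}(x'Qx)=2\operatorname{tr}(Q\Gamma)^2+4a'Q\Gamma Qa\le2\|\Gamma\|\operatorname{tr}Q^2\Gamma+4\|\Gamma\|\,|Qa|^2.\tag{2.1}$$

In particular, $\operatorname{Var}|x|^2\le4\|\Gamma\|\,E|x|^2$. The first lemma extends (2.3) of Li (1986). Taking $\Pi=0$ gives the case of a fixed mean.

**LEMMA 2.1.** *Let $\mu\sim N(\nu,\Pi)$ be independent of $e$, and put $\rho(h)=EL(h)$ and $\rho^*=\min_h\rho(h)$. If $\rho^*/(\|\Sigma\|+\|\Pi\|)\to\infty$, then $\sup_h|L(h)/\rho(h)-1|\to0$ in probability.*

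PROOF. Scale so that $\|\Sigma\|+\|\Pi\|=1$. We have $\rho=b+V$, where $b(h)=E|A(h)\mu|^2$. Both $b$ and $V$ are continuous and monotone.

Fix a small $\eta>0$. Partition $[0,\infty]$ by taking, for each $j\ge0$, one point where $b+\rho^*=(1+\eta)^j\rho^*$ and one where $V+\rho^*=(1+\eta)^j\rho^*$, whenever such points exist. Over a cell containing $g$, each of $b$ and $V$ changes by at most $2\eta\rho(g)$. The sum of $1/\rho$ over the partition points is $O(1/\rho^*)$.

Each of $L(h)$, $|A(h)\mu|^2$ and $|M(h)e|^2$ has variance at most $4\rho(h)$. By Chebyshev's inequality, with probability tending to one, all three are within $\eta\rho(h)$ of their means at every partition point. For $g$ in a cell $[h,h']$, monotonicity of the $m_i$ gives

$$|(A(g)-A(h))\mu|^2\le|A(h')\mu|^2-|A(h)\mu|^2,$$

$$|(M(g)-M(h))e|^2\le|M(h)e|^2-|M(h')e|^2 .$$

Both right sides are $O(\eta)\rho(g)$. Hence $|L(g)^{1/2}-\rho(g)^{1/2}|=O(\eta^{1/2})\rho(g)^{1/2}$ uniformly in $g$. □

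A *quadratic criterion* is a finite nonrandom list of pairs $(h_j,Q_j)$, with $Q_j$ symmetric. It selects the $h_j$ that minimizes

$$T_j=|A(h_j)y|^2+2y'Q_jy .$$

Put $\Delta_j=E\,y'Q_jy-\operatorname{tr}M(h_j)\Sigma$ and $w_j=R(h_j)+|\Delta_j|$.

**PROPOSITION 2.1.** *Let $0\le\delta\le\frac14$. Assume (A.1) and*

$$\sum_j\Big(\frac{\|\Sigma\|}{w_j}+\frac{\operatorname{Var}(y'Q_jy)}{w_j^2}\Big)\to0,\tag{2.2}$$

$$\min_j\frac{\Delta_j}{R(h_j)}\ge-\delta-o(1),\qquad\min_j\{R(h_j)+2\Delta_j\}\le(1+2\delta+o(1))R^*.\tag{2.3}$$

*Then $L(\hat h)/\inf_hL(h)\le(1+2\delta)/(1-2\delta)+o_p(1)$.*

PROOF. The variable $|A(h)y|^2-|e|^2$ has mean $R(h)-2\operatorname{tr}M(h)\Sigma$. Since $(I-A^2)^2\preceq4M^2$, its variance is at most $8\|\Sigma\|R(h)$. By (2.2) and Chebyshev's inequality,

$$T_j-|e|^2=R(h_j)+2\Delta_j+o_p(w_j)$$

uniformly in $j$. The first part of (2.3) gives $w_j=O(R(h_j)+2\Delta_j)$. Therefore $(1-2\delta-o_p(1))R(\hat h)\le(1+2\delta+o_p(1))R^*$, and Lemma 2.1 completes the proof. □

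## 3. A necessary and sufficient condition

This section is devoted to the main theorem.

**THEOREM 1.** *Consider any sequence of designs, any noise model and any $r_n\to\infty$.*

(a) *There is a selector that is a.o. at level $r_n$ if and only if* (C) *holds. In that case some quadratic criterion is a.o. at level $r_n$.*

(b) *Let $\bar r_n\ge r_n$. Suppose that* (C) *holds at every level $z_n\in[r_n,\bar r_n]$, even when $\|U\|_2=O(1+\log(z_n/r_n))$ is allowed. Then one quadratic criterion is a.o. at all these levels.*

Sufficiency in (a) is the case $\bar r_n=r_n$ of (b). We drop the subscript $n$, and note that in a noise model

$$\|\Sigma\|v(h)/K\le V(h)\le\|\Sigma\|v(h).\tag{3.1}$$

PROOF OF (b). For those $l\ge0$ with $z_l=2^lr\le\bar r$, define

$$\mathcal K=\{\Sigma-\Sigma':\Sigma,\Sigma'\in\mathcal C,\ \|\Sigma\|\le1,\ \|\Sigma'\|\le1\},$$

$$\mathcal B_l=\{S+U:\|S\|_1\le z_l,\ \|U\|_2\le l+1\}.$$

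These are convex sets of symmetric matrices, each symmetric about $0$. For $\omega\ge2$ put

$$\gamma=\max_l\ z_l^{-1}\sup\{\operatorname{tr}M(h)Z:\ v(h)\le\omega z_l,\ Z\in\mathcal K\cap\mathcal B_l\}.$$

By hypothesis $\gamma\to0$ for each fixed $\omega$. Let $\omega\to\infty$ so slowly that $\omega\gamma\to0$ and $\omega^2/r\to0$.

If the relative interiors of two convex sets meet, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Here both relative interiors contain $0$. So for each $h$ with $v(h)\le\omega z_l$ there is a symmetric $Q$ with

$$\sup_{Z\in\mathcal K}\operatorname{tr}(M(h)-Q)Z+z_l\|Q\|+(l+1)\|Q\|_2\le\gamma z_l.\tag{3.2}$$

Letting $\Sigma'\to0$ within the cone shows that $|\operatorname{tr}(M(h)-Q)\Sigma|\le\gamma z_l\|\Sigma\|$ for all $\Sigma\in\mathcal C$.

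Let $P$ project onto the span of the $u_i$ with $m_i(h)\le\frac12$. Then $|P\mu|^2\le4B(h)$. Also $I-P$ has rank at most $4\omega z_l$, so $\|Q-PQP\|_1\le8\omega\gamma z_l$. By (3.2) and (2.1), the pair $(h,PQP)$ satisfies

$$|\Delta|\le(1+8\omega)\gamma z_l\|\Sigma\|+4\gamma B(h),\tag{3.3}$$

$$\operatorname{Var}(y'PQPy)\le2\Big(\frac{\gamma z_l\|\Sigma\|}{l+1}\Big)^2+16\gamma^2\|\Sigma\|B(h).\tag{3.4}$$

Consider the intervals $H_0=\{h:v(h)\le\omega z_0\}$ and $H_l=\{h:z_l\le v(h)\le\omega z_l\}$, $l\ge1$. In each nonempty $H_l$ take at most $\omega^2+2$ points, including its endpoints, such that $v$ changes by at most $z_l/\omega$ between neighbors. The criterion consists of the pairs $(h,PQP)$ for all these points.

Suppose $cr\le\ell_n\le C\bar r$ for some positive constants. Then $z_l\|\Sigma\|=O(R(h))$ uniformly in $l$ and $h\in H_l$. This follows from $\ell_n\ge cr$ if $l=0$, and from (3.1) otherwise. By (3.3), $\Delta_j=o(R(h_j))$ uniformly. By (3.4), the sum in (2.2) is of order

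$$\omega^2\sum_l\big(z_l^{-1}+\gamma^2(l+1)^{-2}\big)=O(\omega^2/r+\omega^2\gamma^2)\to0 .$$

Finally, $v(h^*)=O(\bar r)$, so $h^*$ lies in some $H_l$. The nearest grid point $h^\circ\le h^*$ of that interval has $B(h^\circ)\le B(h^*)$ and $V(h^\circ)\le V(h^*)+\|\Sigma\|z_l/\omega$. Hence $R(h^\circ)=(1+o(1))R^*$, and Proposition 2.1 applies with $\delta=0$. □

For necessity we need a mean that makes a prescribed $h_1$ nearly optimal. It is essential that its squared length be only of order $v(h_1)$.

**LEMMA 3.1.** *Let $0<\delta<\frac12$ and $K^{-1}I\preceq\Sigma'\preceq CI$. Suppose that some $m_i(h_1)$ lies in $[\delta,1-\delta]$. Then there is a vector $\nu$ with $|\nu|^2\le2Cv(h_1)/\delta^3$ such that $G(h)=|A(h)\nu|^2+\operatorname{tr}M(h)^2\Sigma'$ satisfies, for all $h$,*

$$G(h)\ge G(h_1)+K^{-1}\|M(h)-M(h_1)\|_2^2-12C\delta\,v(h_1).\tag{3.5}$$

PROOF. Write $\sigma_i^2=u_i'\Sigma'u_i$ and $\bar m_i=m_i(h_1)$. Let $q$ be the first index with $\bar m_q\le1-\delta$. Then $\bar m_q\ge\delta$ and $q-1\le4v(h_1)$. For $i\ge q$ put

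$$t_i=\frac{\bar m_i^2(1-\bar m_i)}{\bar m_q(1-\bar m_q)^2}.$$

Define $\nu=\sum\nu_iu_i$ by $\nu_i^2=\sigma_i^2/\delta$ for $i<q$, $\nu_q^2=\sum_{i\ge q}\sigma_i^2t_i$, and $\nu_i=0$ for $i>q$. The bound on $|\nu|^2$ follows, and

$$G=\sum_{i<q}\sigma_i^2\big[m_i^2+(1-m_i)^2/\delta\big]+\sum_{i\ge q}\sigma_i^2\big[m_i^2+t_i(1-m_q)^2\big].$$

Let $i\ge q$. If $\lambda_i=0$, the bracket vanishes. Otherwise

$$1-m_q=\frac{1-m_i}{1+(\lambda_q/\lambda_i-1)m_i},$$

which is a nonnegative convex function of $m_i$. Thus the bracket is $m_i^2$ plus a convex function of $m_i$. Since $dm_i/d\log h=-m_i(1-m_i)$, the choice of $t_i$ makes the bracket stationary at $h_1$. It therefore exceeds its value at $h_1$ by at least $(m_i-\bar m_i)^2$.

For $i<q$ the bracket is at most $1+\delta$ at $h_1$, and it is always at least $(1-m_i)^2+1-\delta$. Since $(m_i-\bar m_i)^2\le(1-m_i)^2+\delta^2$, it exceeds its value at $h_1$ by at least $(m_i-\bar m_i)^2-3\delta$. Summation gives (3.5). □

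PROOF OF NECESSITY IN (a). Suppose that $\hat h$ is a.o. at level $r$ and that (C) fails. Along a subsequence there are $h_0,\Sigma,\Sigma',S,U$ as in (C) with $|\operatorname{tr}M(h_0)(\Sigma-\Sigma')|\ge3cr$, where $c>0$. Adding one element of $\mathcal C$ of norm one to both matrices, we may assume $\Sigma,\Sigma'\succeq K^{-1}I$.

We have $\|S\|=O(1)$, and hence $\|S\|_2^2=O(r)$. Put $D(h)=\operatorname{tr}M(h)S$. Since $\operatorname{tr}M(h_0)U=O(r^{1/2})$, eventually $|D(h_0)|\ge2cr$. Fix a small $\delta>0$. The constants in $O(\cdot)$ below do not depend on $\delta$, and $n$ is large.

*Step 1: choice of the mean.* If some $m_i(h_0)$ lies in $[\delta,1-\delta]$, put $h_1=h_0$. Otherwise some finite $\lambda_i$ has $m_i(h_0)>1-\delta$, for if not we would have $|D(h_0)|\le\delta\|S\|_1+O(1)$. In that case increase $h$ until the smallest such $m_i$ equals $1-\delta$, and call the result $h_1$. Either way $\|M(h_1)-M(h_0)\|\le\delta$, so

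$$|D(h_1)|\ge cr,\qquad v(h_1)\asymp r.\tag{3.6}$$

The lower bound on $v(h_1)$ comes from $D(h_1)^2\le v(h_1)\|S\|_2^2$. Take $\nu$ and $G$ from Lemma 3.1. Then $|\nu|^2=O(r/\delta^3)$. By (3.5) and $G(h_1)\ge v(h_1)/K$, the minimum of $G$ is at least a constant times $r$.

*Step 2: two models.* Let $S=S_+-S_-$ be the decomposition into positive and negative parts. For fixed $t\in[\delta^4,1]$ consider

- model 0: $\mu\sim N(t^{1/2}\nu,\delta S_+)$, with error covariance $\Sigma'$;
- model 1: $\mu\sim N(t^{1/2}\nu,\delta S_-)$, with error covariance $(1-\delta)\Sigma'+\delta\Sigma\in\mathcal C$.

In the two models $y$ is normal with the same mean, and with covariances $\Sigma'+\delta S_+$ and $\Sigma'+\delta S_++\delta U$. Both have eigenvalues bounded away from $0$ and $\infty$, and $\|U\|_2=O(1)$. So the Kullback–Leibler divergences are bounded in both directions, and the two laws of $y$ are mutually contiguous.

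Let $\rho_i^t(h)$ be the expected loss in model $i$, and let $F_i(t)$ be its minimum over $h$. Since $M^2-A^2=2M-I$,

$$\rho_0^t(h)=t|A(h)\nu|^2+\operatorname{tr}M(h)^2\Sigma'+\delta\operatorname{tr}A(h)^2S_+,\tag{3.7}$$

$$\rho_1^t(h)-\rho_0^t(h)=\delta\{2D(h)-\operatorname{tr}S+\operatorname{tr}M(h)^2U\}.\tag{3.8}$$

We have $\rho_i^t\ge tG/2$ and $F_i(t)\le\rho_i^t(\infty)$. So $F_i(t)\asymp r$, with constants depending on $\delta$.

In model $i$, with probability tending to one, the realized $\mu$ has a level between two constant multiples of $r$. For the upper bound use $R^*\le|\mu|^2+O(1)$. For the lower bound use $R^*\ge E(\inf_hL(h)\mid\mu)$ and Lemma 2.1. Optimality along every sequence implies uniform optimality over such means, so (1.1) holds in model $i$.

By Lemma 2.1, $\rho_i^t(\hat h)=F_i(t)+o_p(r)$ in model $i$. By contiguity both statements hold in model 0. Hence there are nonrandom $g_t\in[0,\infty]$ with

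$$\rho_i^t(g_t)=F_i(t)+o(r),\qquad i=0,1.\tag{3.9}$$

*Step 3: $D(g_t)$ cannot change.* Put $b(t)=|A(g_t)\nu|^2$. For $t<t'$ and $i=0,1$, (3.9) gives

$$(t'-t)\,b(t')-o(r)\le F_i(t')-F_i(t)\le(t'-t)\,b(t)+o(r).$$

Thus the increment of $F_1-F_0$ over $[t,t']$ is at most $(t'-t)(b(t)-b(t'))+o(r)$ in absolute value. Divide $[\delta^4,1]$ into $J$ equal parts. The bounds telescope, and the total increment is at most $|\nu|^2/J+o(r)$ in absolute value. As $J$ is arbitrary, it is $o(r)$.

For fixed $\delta$ the ratio $v(g_t)/r$ is bounded, so $\operatorname{tr}M(g_t)^2U=o(r)$. Now (3.8) and (3.9) yield

$$D(g_1)-D(g_{\delta^4})=o(r).\tag{3.10}$$

*Step 4: $D(g_t)$ must change.* By (3.7), $F_0(\delta^4)\le\rho_0^{\delta^4}(\infty)=O(\delta r)$. Hence $v(g_{\delta^4})=O(\delta r)$, and the Cauchy–Schwarz inequality gives $|D(g_{\delta^4})|=O(\delta^{1/2}r)$.

By (3.7) and (3.9), $G(g_1)\le G(h_1)+O(\delta r)$. Then (3.5) gives $\|M(g_1)-M(h_1)\|_2^2=O(\delta r)$, and (3.6) gives $|D(g_1)|\ge cr-O(\delta^{1/2}r)$. For small $\delta$ this contradicts (3.10). Theorem 1 is proved. □

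## 4. Leverages and cross-validation

GCV was derived as a rotation-invariant form of cross-validation (Golub, Heath and Wahba, 1979). Other invariances give other noise models. Let $\mathcal G$ be a compact group of orthogonal matrices and let $K>1$. The *invariant model* consists of all positive definite $\Sigma$ with condition number at most $K$ such that $g\Sigma g'=\Sigma$ for all $g\in\mathcal G$. Define the *leverage matrix* as the Haar average

$$\Lambda(h)=\int_{\mathcal G}gM(h)g'\,dg .$$

The main cases are these.

| $\mathcal G$ | Errors | $\Lambda(h)$ |
|---|---|---|
| all orthogonal matrices | common unknown variance | $n^{-1}\operatorname{tr}M(h)\,I$ |
| sign changes of coordinates | independent, heteroscedastic | diagonal part of $M(h)$ |
| sign changes of clusters | independent clusters | block diagonal part of $M(h)$ |

Always $0\preceq\Lambda\preceq I$ and $\operatorname{tr}\Lambda^2\le v$. Moreover $\operatorname{tr}MZ=\operatorname{tr}\Lambda Z$ for every invariant matrix $Z$. Let $\Lambda_\varepsilon$ be obtained from $\Lambda$ by replacing the eigenvalues above $\varepsilon$ by $0$. It is invariant, and

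$$\operatorname{tr}(\Lambda-\Lambda_\varepsilon)\le\varepsilon^{-2}\operatorname{tr}\Lambda^3.\tag{4.1}$$

Let $\hat e=A(h)y$ be the residual vector. Let $\hat\sigma^2$ be the average of $(u_i'y)^2$ over the last $\lceil n/2\rceil$ indices. Our criterion is

$$T(h,\varepsilon)=\hat e'(I-2\Lambda_\varepsilon)^{-1}\hat e+4K\hat\sigma^2d,\qquad d=\operatorname{tr}(\Lambda-\Lambda_\varepsilon)+\varepsilon^{-1}.\tag{4.2}$$

It is minimized over $\varepsilon=2^{-l}\in[1/n,1/4]$ and over a grid of values of $h$. The grid consists of $0$, $\infty$ and, for each integer $j\ge1$ for which there is one, a solution of $v(h)=j^2$.

The first term of (4.2) is a matrix version of a criterion of Rice (1984). GCV and ordinary cross-validation use the weight $(I-\Lambda)^{-2}=I+2\Lambda+3\Lambda^2+\cdots$, whereas $(I-2\Lambda)^{-1}=I+2\Lambda+4\Lambda^2+\cdots$. The second term of (4.2) is a conservative charge for the directions of high leverage.

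**THEOREM 2.** *Consider any sequence of designs and an invariant model.*

(a) *There is a selector that is a.o. at level $r_n\to\infty$ if and only if*

$$\operatorname{tr}\Lambda(h)^3=o(r_n)\quad\text{whenever }v(h)=O(r_n).\tag{4.3}$$

(b) *The minimizer of (4.2) is a.o. at every level $r_n\to\infty$ that satisfies (4.3) and $r_n=o(n)$.*

PROOF OF (a). We show that (4.3) is equivalent to (C). For $Z=\Sigma-\Sigma'=S+U$, (4.1) gives

$$|\operatorname{tr}MZ|=|\operatorname{tr}\Lambda Z|\le\varepsilon\|S\|_1+v^{1/2}\|U\|_2+\varepsilon^{-2}\|Z\|\operatorname{tr}\Lambda^3 .$$

Since $\varepsilon$ is arbitrary, (4.3) implies (C).

Conversely, suppose $\operatorname{tr}\Lambda^3\ge cr$ and $v\le Cr$. Put $\varepsilon=c/(2C)$, and let $P$ be the spectral projection of $\Lambda$ for the eigenvalues above $\varepsilon$. Then $\|P\|_1\le v/\varepsilon^2$, and

$$\operatorname{tr}MP=\operatorname{tr}\Lambda P\ge\operatorname{tr}\Lambda^3-\varepsilon\operatorname{tr}\Lambda^2\ge cr/2 .$$

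So (C) fails for $\Sigma=I+(K-1)P$ and $\Sigma'=I$. □

PROOF OF (b). Put $W=\Lambda_\varepsilon(I-2\Lambda_\varepsilon)^{-1}$, so that $0\preceq W\preceq2\Lambda_\varepsilon\preceq2\varepsilon I$. Then (4.2) is a quadratic criterion with $y'Qy=\hat e'W\hat e+2K\hat\sigma^2d$. Since $W\Sigma$ and $\Sigma W$ are invariant and $\Lambda W=\Lambda_\varepsilon W$,

$$\operatorname{tr}AWA\Sigma=\operatorname{tr}(W-2\Lambda W)\Sigma+\operatorname{tr}MWM\Sigma=\operatorname{tr}\Lambda_\varepsilon\Sigma+\operatorname{tr}MWM\Sigma .$$

Put $\tau^2=E\hat\sigma^2$, which is at least $\|\Sigma\|/K$. It follows that

$$\Delta=\big(\mu'AWA\mu+\operatorname{tr}MWM\Sigma\big)-\operatorname{tr}(\Lambda-\Lambda_\varepsilon)\Sigma+2K\tau^2d ,$$

and therefore

$$K\tau^2d\le\Delta\le2\varepsilon R(h)+2K\tau^2d.\tag{4.4}$$

We check (2.2). For the pair with $v(h)=j^2$ and $\varepsilon=2^{-l}$, (3.1) and (4.4) give $\|\Sigma\|/w=O(1/(\ell_n+j^2+2^l))$. For the two endpoints the same holds with $j=0$. The sum of these terms tends to $0$ by dominated convergence.

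By (2.1), $\operatorname{Var}(\hat e'W\hat e)\le8\|\Sigma\|^2v+4\|\Sigma\|B=O(\|\Sigma\|w)$, so these variances contribute $o(1)$. Also $\operatorname{Var}\hat\sigma^2\le8K\tau^4/n$. By (4.4), $\operatorname{Var}(2K\hat\sigma^2d)/w^2=O(1/n)$, and there are only $O(n^{1/2}\log n)$ pairs. Thus (2.2) holds.

The first part of (2.3) holds with $\delta=0$, because $\Delta\ge0$. For the second part, note that $v(h^*)\le K\ell_n=o(n)$. Hence $m_i(h^*)\le\frac12$ for the indices used in $\hat\sigma^2$, and $\tau^2\le\|\Sigma\|+8R^*/n=O(\|\Sigma\|)$.

The largest grid point $h^\circ\le h^*$ has $v(h^\circ)^{1/2}\le v(h^*)^{1/2}+1$, so $R(h^\circ)=(1+o(1))R^*$. By (4.1) and (4.3), we can let $\varepsilon\to0$ so slowly that $d=o(\ell_n)$ at $h^\circ$. For this pair (4.4) gives $\Delta=o(R^*)$, and Proposition 2.1 applies. □

For a common variance, $\operatorname{tr}\Lambda^3=n^{-2}(\operatorname{tr}M)^3\le v(v/n)^{1/2}$. So (4.3) holds at every level $o(n)$, and no condition on the eigenvalues remains.

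**COROLLARY 1.** *If $\Sigma=\sigma^2I$ with $\sigma$ unknown, $\ell_n\to\infty$ and $\ell_n=o(n)$, then the minimizer of (4.2), with $\Lambda=n^{-1}\operatorname{tr}M\cdot I$, is a.o. for every design.*

We turn to serial correlation. Let $\varphi$ be a nonnegative, even, summable function on the integers with $\varphi(0)>1$. The *short-range model* consists of the positive definite $\Sigma$ with

$$|\Sigma_{ij}|\le\varphi(i-j)\,\lambda_{\min}(\Sigma)\quad\text{for all }i,j.$$

No stationarity is assumed. Since $\lambda_{\min}$ is superadditive, this is a noise model, with $K=\sum_l\varphi(l)$.

**THEOREM 3.** *In the short-range model, for any sequence of designs, there is a selector that is a.o. at level $r_n\to\infty$ if and only if (1.2) holds. If (1.2) holds at every level between $r_n$ and $\bar r_n$, then one quadratic criterion is a.o. at all these levels.*

PROOF. The model contains the heteroscedastic model with bound $\varphi(0)$, so necessity follows from Theorem 2. By Theorem 1(b), it remains to derive (C) from (1.2) when $\|U\|_2=o(r^{1/2})$.

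Let $Z=\Sigma-\Sigma'=S+U$, so that $|Z_{ij}|\le C\varphi(i-j)$. Fix $\varepsilon,\eta>0$ and an integer $b$. Let $H$ be obtained from $M$ by replacing the eigenvalues not exceeding $\varepsilon$ by $0$. Then

$$\operatorname{tr}H\le v/\varepsilon,\qquad H_{ii}\le M_{ii},\qquad|H_{ij}|\le(H_{ii}+H_{jj})/2 .$$

Put $Q_{ij}=H_{ij}$ if $|i-j|\le b$ and $M_{ii},M_{jj}\le\eta$, and $Q_{ij}=0$ otherwise. Then $\|Q\|\le(2b+1)\eta$ and $\|Q\|_2^2\le v$. Hence

$$|\operatorname{tr}(M-H+Q)Z|\le\{\varepsilon+(2b+1)\eta\}\|S\|_1+2v^{1/2}\|U\|_2 .$$

At most $\eta^{-3}\sum_iM_{ii}^3=o(r)$ indices have $M_{ii}>\eta$. Therefore

$$|\operatorname{tr}(H-Q)Z|\le C\varepsilon^{-1}v\sum_{|l|>b}\varphi(l)+o(r).$$

Add the two bounds and divide by $r$. Then let $n\to\infty$, $\eta\to0$, $b\to\infty$ and $\varepsilon\to0$, in this order. □

EXAMPLE. In Li's (1986) example, $[n^{1/2}]$ eigenvalues equal $n^{1/2}$, the rest of the first half equal $2$, and the second half equal $1$. The mean has coefficient $n^{1/4}$ on each of the first $[n^{1/2}]$ eigenvectors and $0$ on the others. Then $\ell_n\asymp n^{1/2}$, and he showed that GCV is not a.o. for $\Sigma=\sigma^2I$.

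Let $n$ be a power of two, and take the $u_i$ to be the columns of a normalized Hadamard matrix. All leverages are then equal, so ordinary cross-validation coincides with GCV and fails too. Yet (1.2) holds, and (4.2) is a.o. at this level even in the heteroscedastic model.

If instead the $u_i$ are the coordinate vectors, then $v(h)\asymp\sum_iM_{ii}(h)^3\asymp n^{1/2}$ at $h=n^{1/4}$. In the heteroscedastic model no selector is then a.o. at this level.

## 5. Spline smoothing

Let $\mu_i=f(i/n)$, where $f$ is a fixed function in the Sobolev space $W_2^k[0,1]$. Throughout this section $f$ is not a polynomial of degree less than $k$. The smoothing spline minimizes

$$n^{-1}\sum_i(y_i-g(i/n))^2+h\int_0^1(g^{(k)})^2\tag{5.1}$$

over $g\in W_2^k[0,1]$. Its fitted values have the form $M(h)y$, with $k$ infinite eigenvalues. Put $N=N(h)=(2\pi)^{-1}h^{-1/(2k)}$ and $m(x)=(1+x^{2k})^{-1}$.

Stationary errors with spectral density $s$ have $\Sigma_{ab}=\int_{-1/2}^{1/2}e^{2\pi i(a-b)u}s(u)\,du$. For $0\le\alpha<1$, let $\mathcal S_\alpha$ consist of the spectral densities that are bounded outside every neighborhood of $0$, are positive near $0$, and satisfy $s(tu)/s(u)\to t^{-\alpha}$ as $u\downarrow0$ for each $t>0$.

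**THEOREM 4.** *Let the errors be stationary and normal.*

(a) *For each $\varepsilon\in(0,1)$ there is a quadratic criterion such that*

$$P\{L(\hat h)\le(1+\varepsilon)\inf_hL(h)\}\to1$$

*for every $f$, every $\alpha\in[0,1-\varepsilon]$ and every $s\in\mathcal S_\alpha$.*

(b) *Suppose that a selector is a.o. for every $f$ and every continuous positive $s$. Then there are $f$ and $s\in\mathcal S_0$ for which $L(\hat h)/\inf_hL(h)$ is not bounded in probability.*

In particular, no selector is a.o. for all $f$ and all $s\in\mathcal S_0$. We need two lemmas.

**LEMMA 5.1.** *If $h\to0$ as $n\to\infty$, then $B(h)=o(nh)$, and eventually $B(h)\ge cnh^2$ with $c=c(f)>0$.*

PROOF. Let $g$ be the spline fitted to $\mu$. Comparison with $f$ in (5.1) shows that $B(h)/n\to0$ and that $g$ is bounded in $W_2^k$. Weak convergence in $W_2^k$ implies uniform convergence, so every weak limit point of $g$ equals $f$. Thus $g\to f$ weakly. The Euler equation is

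$$n^{-1}\sum_i(f-g)(i/n)\,\phi(i/n)=h\int g^{(k)}\phi^{(k)},\qquad\phi\in W_2^k.$$

For $\phi=f$ the right side is $h(\int(f^{(k)})^2+o(1))$, and the Cauchy–Schwarz inequality gives the lower bound. For $\phi=f-g$ we get $B(h)/n\le h\int f^{(k)}(f-g)^{(k)}=o(h)$. □

**LEMMA 5.2.** *Let $N\to\infty$ and $N/n\to0$, and let $\Sigma$ have spectral density $s_n$. Suppose that $s_n(Nx/n)/a_n\to\psi(x)$ for $x\ne0$, and that these ratios are bounded by a function $\Psi$ with $\int\Psi(x)(1+x^2)^{-1}dx<\infty$. Then for every polynomial $p$ with $p(0)=0$,*

$$\operatorname{tr}p(M(h))\Sigma=Na_n\Big\{\int_{\mathbb R}p(m(x))\psi(x)\,dx+o(1)\Big\}+O(\|\Sigma\|).$$

PROOF. Let $\tilde M$ be the smoother obtained by imposing the $k$ periodicity constraints $g^{(l)}(0)=g^{(l)}(1)$, $l<k$, in (5.1). The two fits agree on a subspace of codimension at most $k$. So $M-\tilde M$ has rank at most $k$, and replacing $M$ by $\tilde M$ changes the trace by $O(\|\Sigma\|)$.

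The matrix $\tilde M$ is circulant. At frequency $j\in(-n/2,n/2]$ its eigenvalue is $\tilde m_j=\tilde\lambda_j/(\tilde\lambda_j+h)$, where $\tilde\lambda_j=\sum_{l\in\mathbb Z}(2\pi(j+ln))^{-2k}$. Thus $\tilde m_j\le C/(1+(j/N)^2)$, and $\tilde m_j\to m(x)$ when $j/N\to x$. In the Fourier basis,

$$\operatorname{tr}p(\tilde M)\Sigma=n\int_{-1/2}^{1/2}\bar p(u)s_n(u)\,du,\qquad\bar p(u)=\sum_j\frac{\sin^2\pi(nu-j)}{n^2\sin^2\pi(u-j/n)}\,p(\tilde m_j).$$

The weights sum to one. The $j$th is at most the inverse square of the distance from $nu-j$ to $n\mathbb Z$. Hence $\bar p(Nx/n)\to p(m(x))$. Splitting the sum at $|j|=N|x|/2$ gives $|\bar p(Nx/n)|\le C/(1+x^2)$. Substitute $u=Nx/n$ and use dominated convergence. □

PROOF OF THEOREM 4(a). Fix a small $\eta>0$. Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) and the boundedness of $s$ away from $0$ give $s(ux)/s(u)\le C\max(|x|^{-\alpha-\eta},|x|^\eta)$ for small $u>0$. So Lemma 5.2 applies with $a_n=s(N/n)$ and $\psi(x)=|x|^{-\alpha}$. Also

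$$\|\Sigma\|\le n\int_{|u|\le1/n}s(u)\,du+\sup_{|u|>1/n}s(u)\le n^{\alpha+o(1)},\qquad Ns(N/n)=N^{1-\alpha}n^{\alpha+o(1)}.$$

Put $a=\varepsilon/(6k+3)$. When $N\ge n^a$, the term $O(\|\Sigma\|)$ in the lemma is negligible.

We first locate $h^*$. Let $\theta=(1-\alpha)/(2k+1-\alpha)$, which lies in $[3a,\frac13]$. At $N=n^\theta$ the two lemmas give $R\le n^{1-2k\theta+o(1)}$. For $N\le n^a$ we have $B\ge cn^{1-4ka}$. For $N\ge n^{1/2}$ we have $V\ge n^{(1+\alpha)/2+o(1)}$. Both are of larger order. Therefore, for some $c'>0$,

$$n^a<N(h^*)<n^{1/2},\qquad n^{c'}\|\Sigma\|\le R^*\le n^{1-2k\theta+o(1)}.\tag{5.2}$$

Put $\beta=(1-\alpha)/(2k)\le\frac12$ and $p(m)=m(1-m)^2$. By the beta integral, the integrals of $m$, $m^2$ and $p(m)$ against $|x|^{-\alpha}$ are in the ratio $1:(1-\beta):\frac12\beta(1+\beta)$. Halving $h$ multiplies $Ns(N/n)$ by $2^\beta+o(1)$. So for fixed $l$, uniformly for $n^a\le N\le n^{1/2}$,

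$$\frac{\operatorname{tr}p(M(2^{-l}h))\Sigma}{\operatorname{tr}M(h)\Sigma}\to2^{l\beta}\,\frac{\beta(1+\beta)}2,\qquad\operatorname{tr}M(h)\Sigma\le(2+o(1))V(h).\tag{5.3}$$

We now remove the dependence on $\beta$. For any small $\delta>0$ there are real numbers $c_0,\dots,c_d$ with

$$\sum_l|c_l|\le\delta,\qquad\Big|\frac{\beta(1+\beta)}2\sum_lc_l2^{l\beta}-1\Big|\le\frac\delta2\quad\text{for }\frac\varepsilon{2k}\le\beta\le\frac1{2k}.\tag{5.4}$$

Indeed, the points $z=2^\beta$ form a segment disjoint from a closed disk about $0$ of radius greater than $1$. By Runge's theorem, a polynomial can approximate $0$ on the disk and $2/(\beta(1+\beta))$ on the segment as closely as we wish. Cauchy's estimates bound its coefficients, and we take their real parts.

The criterion uses

$$Q(h)=\sum_{l=0}^dc_l\,p(M(2^{-l}h))$$

at the $O(\log^2n)$ points $h$ such that $n^a\le N\le n^{1/2}$ and $\log h$ is a multiple of $1/\log n$. We have $|\mu'Q\mu|\le\delta B(h)$. Together with (5.3) and (5.4), this gives $|\Delta|\le(\delta+o(1))R(h)$.

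The matrix $Q$ has eigenvectors $u_i$, and its eigenvalues are at most $\min(2^dm_i,1-m_i)$ in absolute value. Hence $\operatorname{Var}(y'Qy)=O(\|\Sigma\|R(h))$, and (2.2) follows from (5.2). The grid point nearest to $h^*$ has risk $(1+o(1))R^*$. Apply Proposition 2.1, with $\delta$ so small that $(1+2\delta)/(1-2\delta)<1+\varepsilon$. □

Before proving (b), we return to the short-range model. The matrix $\tilde M$ has constant diagonal, and $M-\tilde M$ has bounded rank and norm. So $\sum_iM_{ii}^3=O(1+v^{3/2}n^{-1/2})$, and (1.2) holds at every level $o(n)$. If the error variances are of constant order, then $R^*$ has the same order as for white noise. By (5.2), the level lies between $\log n$ and $n^{1/2}$. Theorem 3 now gives the following.

**COROLLARY 2.** *For equispaced spline smoothing and a given envelope $\varphi$, one quadratic criterion is a.o. for every $f\in W_2^k$ that is not a polynomial of degree less than $k$, and for all normal errors in the short-range model whose variances are bounded away from $0$ and $\infty$.*

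PROOF OF THEOREM 4(b). Write $\mathcal I=L(\hat h)/\inf_hL(h)$. For fixed $n$ and $c$, Fatou's lemma shows that $P(\mathcal I>c)$ is lower semicontinuous in $(\mu,\Sigma)$.

Start from $s_0\equiv1$ and a closed ball $\mathcal D_0\subset W_2^k$ containing no polynomial of degree less than $k$. At stage $l$ we have a closed ball $\mathcal D_{l-1}$ and a continuous $s_{l-1}\ge1$ that equals a constant $\sigma^2$ near $0$. Put

$$\chi(x)=\min\{1,(1-l^{-1}\log|x|)_+\},\qquad C_l=4\sigma^2\int\chi,\qquad\varepsilon_l=\sigma^2/(2C_l).$$

The sets

$$\{f\in\mathcal D_{l-1}:P_{f,s_{l-1}}(\mathcal I>1+\varepsilon_l)\le\tfrac14\text{ for all }n\ge j\},\qquad j\ge1,$$

are closed and cover $\mathcal D_{l-1}$. By Baire's theorem, one of them contains an open ball. Let $f_0$ be its center, and let $B_0(h)$ be the squared bias for $f_0$.

By Lemma 5.1 there is $N_0\to\infty$ with $N_0=o(n^{1/(2k+1)})$ such that $B_0\le N_0$ at $N=N_0$. Choose $J$ with $N_0=o(J)$ and $J=o(n^{1/(2k+1)})$. Put $\pi_n(u)=4\sigma^2\chi(nu/J)$. Let $Z$ be a centered stationary Gaussian process on the line with spectral density $n^{-1}\pi_n(\xi/n)$, independent of $e$.

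The sequence $Z(i/n)$ has spectral density $\pi_n$. Its covariance matrix $\Pi$ has $\operatorname{tr}\Pi=C_lJ$ and $\|\Pi\|\le4\sigma^2$. The squared $W_2^k$ norm of $Z$ has mean $O(J^{2k+1}/n)\to0$. So with regression function $f_0+Z$ and spectrum $s_{l-1}$, the event $\mathcal I\le1+\varepsilon_l$ has probability at least $\frac34-o(1)$.

The expected loss in this model is

$$\rho(h)=B_0(h)+C_lJ-\operatorname{tr}(2M-M^2)\Pi+V(h),$$

and its minimum tends to infinity by (5.2). We have $\int(2m-m^2)\chi\ge\frac32$ and $\int m^2\le\frac83$. So Lemma 5.2 at $N=J$ shows that eventually $\min\rho\le(C_l-3\sigma^2)J$.

By Lemma 2.1, with probability at least $\frac34-o(1)$ we then have $\rho(\hat h)\le(C_l-2\sigma^2)J$. This forces $\operatorname{tr}M(\hat h)\Pi\ge\sigma^2J$. By the Cauchy–Schwarz inequality,

$$v(\hat h)\ge\sigma^2J/(4C_l).\tag{5.5}$$

The data have exactly the same law when the regression function is $f_0$ and the spectrum is $s_{l-1}+\pi_n$. There $R^*\to\infty$ and $R^*=O(N_0)=o(J)$, while $R(\hat h)\ge v(\hat h)$. By (5.5) and Lemma 2.1, $P(\mathcal I>l)>\frac12$ for all large $n$. Choose such an $n=n_l\ge l$, so large that $\pi_n$ is supported where $s_{l-1}=\sigma^2$, and put $s_l=s_{l-1}+\pi_{n_l}$.

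By lower semicontinuity, the inequality $P(\mathcal I>l)>\frac12$ at $n_l$ persists for all $f$ in a small closed ball $\mathcal D_l\subset\mathcal D_{l-1}$ about $f_0$ and all $s$ in an $L^1$ neighborhood of $s_l$. Since $\int\pi_n=C_lJ/n\to0$, the later $n_l$ can be taken so large that $s=\lim s_l$ lies in all these neighborhoods. Let the radii of the balls tend to $0$, and let $f$ be their common point.

On the interval where the $l$th increment is not constant, $|d\log s/d\log u|\le4/l$. Between these intervals $s$ is constant. Thus $s\in\mathcal S_0$, and for $(f,s)$ we have $P(\mathcal I>l)>\frac12$ at $n=n_l$ for every $l$. □
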